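# Opacity problems for continuous energies: a stability dichotomy for linear sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who reads the energy consumption of a real-time system once per time unit may learn whether a secret location was visited. We study this question for positive multi-energy timed automata without energy guards, whose rates may change at arbitrary real times. The attacker has finite precision and measures through a linear sensor with polynomially bounded impulse response. The attacker of André and Bakiri corresponds to the integrating sensor. The *opacity threshold* is the infimum of the imprecisions that hide the secret.

We prove a dichotomy. If the sensor is stable and effectively given, the threshold can be approximated for all such automata of bounded power, with any number of clocks and energies. If the sensor is unstable, no algorithm can tell fully opaque automata from those whose threshold for weak opacity is infinite. Two energies suffice for this, and one suffices for the integrating sensor. For that sensor, and automata without discrete updates, approximate weak and full opacity are decidable with one clock and undecidable with two.

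**Keywords:** verification, opacity, timed automata, energy, inapproximability

## 1 Introduction

Timed automata (TAs) [AD94] describe when the events of a system may occur. Adding energy variables, which grow at a rate set by the current location, also describes what the system consumes. Consumption can be measured from outside, so it may reveal secrets even when no event is visible.

**Opacity.** A system is opaque when its observations do not disclose that a secret behaviour took place. Opacity of TAs is undecidable when timestamps are observed [Cas09], even under strong restrictions [ADL24]. It becomes decidable when the attacker sees only the execution time [ALL+23] or has a discrete clock [DQY25].

André and Bakiri [AB26] added energy to the observations. In their *discrete-energy (DE) opacity*, the attacker reads the energy levels of a multi-energy timed automaton (META) every time unit. Their algorithms require either that all rates are zero, or that rates change and runs end at integer times only. Under these assumptions all readings are integers. The case of rates that switch at arbitrary times was not treated.

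In that case the readings are real numbers, and the precision of the attacker matters. Yin, Zamani and Liu [YZL21] defined approximate opacity and built finite abstractions for incrementally stable control systems. We borrow their notion. Distances between timed or weighted timed automata are studied in [HMP05, TFL10, Ros19]. These compare runs event by event, whereas here every event is hidden.

Finite precision is known to help with energies. Pareto reachability in multi-priced TAs is undecidable, but it becomes decidable with any positive tolerance [FSSW18]. The closest inapproximability result we know concerns two-player timed games with weights of both signs [GO24].

**Contributions.** We determine when finite precision makes opacity of positive METAs decidable. Our attacker measures the consumption through a linear *sensor* with polynomially bounded impulse response. The answer depends on whether this response is absolutely summable, that is, whether the sensor is stable.

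1. For every unstable sensor, no algorithm separates fully DE-opaque METAs from those in which some private runs are exposed by every bounded precision (Theorem 1). The reduction uses two energies and nine clocks. One energy suffices for the integrating sensor of [AB26].
2. For every effectively given stable sensor, approximate opacity is decidable for positive METAs whose consumption per time unit is bounded (Theorem 2). There is no restriction on clocks, switching times or run length.
3. For the integrating sensor and METAs without discrete updates, approximate weak and full opacity are undecidable with two clocks and one energy (Theorem 3). They are decidable with one clock and any number of energies (Theorem 4).

It also follows from our reductions that the three exact DE-opacity problems of [AB26] are undecidable with one positive continuous energy.

The first result needs a new mechanism. The usual reductions let the public runs guess an error in an encoded computation. When the tolerance is arbitrarily large, a public run can fake such an error quickly and go unnoticed. We prevent this with a budget, kept in the clocks, which is never replenished and which a suitable private run exhausts exactly.

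**Outline.** Section 2 recalls the model, Section 3 defines the problems, and Section 4 gathers shared constructions. Sections 5 and 6 treat unstable and stable sensors. Section 7 studies automata with few clocks, and Section 8 concludes.

## 2 Preliminaries

Vectors carry the maximum norm. For a real sequence $g$ we write $\|g\|_1=\sum_j|g_j|$.

**Definition 1** ([AB26]). A *positive META* $\mathcal A$ with $d\ge1$ energies consists of:

- a finite set $L$ of locations, with an initial location and disjoint sets of private and final locations;
- $H$ clocks;
- for each location, an invariant and a rate vector in $\mathbb N^d$;
- finitely many edges, each with a guard, a set of clocks to reset and an update vector in $\mathbb N^d$.

Guards and invariants are conjunctions of comparisons between a clock and an integer. They do not mention energies. Final locations have no outgoing edges.

A run starts with all clocks and energies at $0$, and alternates delays and edges as in a TA. A delay of length $\tau$ adds $\tau$ times the current rate vector to the energies. An edge adds its update vector. A run is *accepting* if it ends on entering a final location. An accepting run is *private* if it visits a private location, and *public* otherwise. Throughout, $R\ge1$ is an upper bound on the rates.

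Let $\rho$ be an accepting run and $n=\lceil \mathit{dur}(\rho)\rceil$. Let $\mathit{EL}(k)$ be its energy vector at time $k$, after all edges taken at that time. Energies stay constant once the run has ended. The *trace* of $\rho$ is the word $u_1\cdots u_n$ given by
$$u_1=\mathit{EL}(1),\qquad u_k=\mathit{EL}(k)-\mathit{EL}(k-1)\quad(k\ge2).$$
It carries the same information as the discrete energy observation of [AB26]. We write $\mathit{Priv}$ and $\mathit{Pub}$ for the sets of traces of private and public runs.

**Subclasses.** An *ETA* is a META with $d=1$. A META is *update-free* if all updates are zero, and *discrete* if all rates are zero. It has *power at most $B$* if all letters of its traces lie in $[0,B]^d$. An update-free META has power at most $R$.

We use three classical results.

- **Region automaton** [AD94]. The untimed language of a TA with rational constants is accepted by a computable non-deterministic finite automaton (NFA) of exponential size.
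- **Shapley–Folkman lemma** [Sta69]. Let $S_1,\dots,S_N\subseteq\mathbb R^d$. Every point of $\sum_i\operatorname{conv}S_i$ can be written $\sum_i x_i$, with $x_i\in\operatorname{conv}S_i$ for all $i$ and $x_i\in S_i$ for all but at most $d$ indices.
- **Bárány–Grinberg theorem** [BG81]. Let $S_1,\dots,S_N$ be subsets of the ball of radius $\beta$ in a $q$-dimensional normed space, with $0\in\operatorname{conv}S_i$ for all $i$. There are $x_i\in S_i$ such that $\|x_1+\dots+x_k\|\le2q\beta$ for all $k$.

## 3 Defining opacity with sensors

Following [AB26], $\mathcal A$ is *$\exists$-DE-opaque* if $\mathit{Priv}\cap\mathit{Pub}\ne\emptyset$, *weakly DE-opaque* if $\mathit{Priv}\subseteq\mathit{Pub}$, and *fully DE-opaque* if $\mathit{Priv}=\mathit{Pub}$.

**Definition 2** (Sensor). A *sensor* is a real sequence $h=(h_j)_{j\ge0}$ such that $h_0\ne0$ and $|h_j|$ is bounded by a polynomial in $j$. Its reading of a trace $u$ at time $k$ is
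$$(h*u)_k=\sum_{j=0}^{k-1}h_j\,u_{k-j}.$$

- It is *stable* if $\|h\|_1<\infty$, and *unstable* otherwise.
- It is *finite-dimensional* if $g*h$ has finite support for some finitely supported $g$ with $g_0\ne0$. Equivalently, $\sum_jh_jX^j$ is a rational function.
- A stable sensor is *effective* if, given a rational $\eta>0$, one can compute a finitely supported rational $g$ with $\|h-g\|_1\le\eta$.

A stable finite-dimensional sensor with rational values decays geometrically, so it is effective.

**Definition 3** (Opacity thresholds). For words of equal length, let $\operatorname{dist}_h(u,u')=\max_k\|(h*u)_k-(h*u')_k\|$, which is $0$ for empty words. Words of different lengths are at distance $\infty$. Set
$$\Delta_h^{\exists}=\inf_{u\in \mathit{Priv}}\ \inf_{u'\in \mathit{Pub}}\operatorname{dist}_h(u,u'),\qquad \Delta_h^{\rm weak}=\sup_{u\in \mathit{Priv}}\ \inf_{u'\in \mathit{Pub}}\operatorname{dist}_h(u,u'),$$
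with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Let $\Delta_h^{\rm full}$ be the maximum of $\Delta_h^{\rm weak}$ and of the same quantity with $\mathit{Priv}$ and $\mathit{Pub}$ exchanged.

**Example 1.** The *power probe* $(1,0,0,\dots)$ reads the consumption of the last time unit. The *low-pass filter* $h_j=2^{-j}$ gradually forgets the past. Both are stable. The *meter* $(1,1,1,\dots)$ is the integrating sensor: it reads $\mathit{EL}(k)$, as does the attacker of [AB26]. It is finite-dimensional and unstable.

Suppose that private runs have rate $1$, public runs have rate $0$, and both can have any duration. The weak thresholds for these three sensors are $1$, $2$ and $\infty$.

### 3.1 Problems

Fix a sensor $h$ and $\delta\in\{\exists,\text{weak},\text{full}\}$.

> **Approximate $\delta$-opacity problem for $h$:**
> INPUT: A positive META $\mathcal A$ and rationals $0\le\varepsilon<\varepsilon'$, with the promise that $\Delta_h^\delta\le\varepsilon$ or $\Delta_h^\delta\ge\varepsilon'$.
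> PROBLEM: Is $\Delta_h^\delta\le\varepsilon$?

Two classes of automata are *inseparable* if no algorithm answers yes on the first and no on the second.

## 4 Generic ingredients and proofs

### 4.1 Rounds and pegs

Our reductions store real numbers in clocks that are reset periodically. This device goes back to [HKPV98] and is used with prices in [FSSW18].

A clock $t$ has invariant $t\le1$ and is reset by a *tick* when $t=1$. Ticks divide a run into *rounds*. The final location is entered only at a tick or at time $0$.

A *peg* is a further clock that is reset, or *fires*, exactly once per round. Its *position* $p\in[0,1]$ is the value of $t$ when it fires. In each round a peg $x$ is in one of two modes:

- *released*: its firing is unguarded, and its position is arbitrary;
- *held*: its firing is guarded by $x=1$, and its position is that of the previous round.

All pegs are released in the first round. Locations record which pegs have fired. They can therefore impose a firing order, and hence weak inequalities between positions.

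Take integers $c,c_j$, and let the rate be $c$ plus the sum of the $c_j$ over the pegs that have not yet fired. The round then consumes $c+\sum_jc_jp_j$. This *profile* is allowed as long as the rate is never negative. For instance, with ordered pegs one can give any non-negative integer weight to each gap $p_j-p_{j-1}$.

Finally, the automaton may switch, at a non-deterministic instant of the round, from one profile to a pointwise larger one. The possible consumptions are then exactly the values between the two totals.

### 4.2 Halting certificates

Let $\mathcal M$ be a two-counter machine. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. It is undecidable whether $\mathcal M$ halts from zero counters [Min67]. We may assume that every path from the initial state to the halting state has at least two transitions.

We encode computations using strict inequalities only, in the spirit of [HR00]. A *label* is a triple $(\theta,i,\pm)$, where $\theta$ is a transition and $i\in\{1,2\}$. Labels are numbered by positive integers.

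**Definition 4.** A *certificate* is a sequence of pairs (label, real datum) satisfying (C1)–(C4).

- **(C1)** For some path $\theta_1\cdots\theta_n$ from the initial state to the halting state, the labels are, for $s=1,\dots,n$ in turn,
$$(\theta_s,1,+),\ (\theta_s,1,-),\ (\theta_s,2,+),\ (\theta_s,2,-).$$
Call the corresponding data $a_{s,1},b_{s,1},a_{s,2},b_{s,2}$.
- **(C2)** $b_{1,i}<\frac12<a_{1,i}$.
- **(C3)** For $s<n$, $a_{s+1,i}>\mu\,a_{s,i}$ and $b_{s+1,i}<\mu\,b_{s,i}$. Here $\mu=\frac12$ if $\theta_s$ increments counter $i$, $\mu=2$ if it decrements it, and $\mu=1$ otherwise.
- **(C4)** If $\theta_s$ checks that counter $i$ is zero, then $b_{s,i}>\frac14$. If it decrements counter $i$, then $a_{s,i}<\frac12$.

Each inequality involves one datum, or two data that are four positions apart.

**Lemma 1.** *If a certificate exists, then $\mathcal M$ halts. If $\mathcal M$ halts, there is a certificate with all data in $(0,1)$.*

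*Proof.* Let $c_{s,i}$ be the effect of $\theta_1\cdots\theta_{s-1}$ on counter $i$. By (C2) and (C3),
$$b_{s,i}<2^{-c_{s,i}-1}<a_{s,i}.$$
By (C4), $c_{s,i}>0$ at every decrement, so counters stay non-negative. Also $c_{s,i}<1$ at every zero check. The path is thus a halting computation.

Conversely, given a halting computation, take $a_{s,i}=(1+\gamma)^s2^{-c_{s,i}-1}$ and $b_{s,i}=(1-\gamma)^s2^{-c_{s,i}-1}$ for a small $\gamma>0$. ∎

### 4.3 Amplification by unstable sensors

An unstable sensor can turn any persistent discrepancy into a large reading, whatever happened earlier.

**Lemma 2.** *Let $h$ be unstable, $T\in\mathbb N$ and $C,\eta,\varepsilon>0$. There are $W\ge1$ and a non-empty $G\subseteq\{T+1,\dots,T+W\}$ such that $|(h*e)_{T+W}|>\varepsilon$ for every real sequence $e$ with*

- *$|e_k|\le C$ for $k\le T$,*
- *$e_k\ge\eta$ for $k\in G$,*
- *$e_k\le0$ for the other $k\in\{T+1,\dots,T+W\}$.*

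*If all $h_j\ge0$, one can take $G=\{T+1,\dots,T+W\}$.*

*Proof.* Let $S(W)=\sum_{j<W}|h_j|$. This tends to infinity and is polynomially bounded. There are arbitrarily large $W$ with
$$S(W+T)\le\Big(1+\frac{\eta}{4C}\Big)S(W),$$
since otherwise $S$ would grow exponentially. Choose one with $\eta S(W)/4>\varepsilon$.

Choose a sign $\sigma$ such that the indices $j<W$ with $\sigma h_j\ge0$ contribute at least half of $S(W)$. If $h\ge0$, take $\sigma=+1$. Let $G$ consist of the numbers $T+W-j$ for these indices. The other indices $j<W$ contribute non-negative terms to $\sigma(h*e)_{T+W}$. Hence
$$\sigma\,(h*e)_{T+W}\ \ge\ \tfrac\eta2S(W)-C\big(S(W+T)-S(W)\big)\ \ge\ \tfrac\eta4S(W)>\varepsilon.\qquad∎$$

## 5 Opacity problems for unstable sensors

**Theorem 1.** *Let $h$ be an unstable sensor. Among update-free positive METAs with two energies and nine clocks, those that are fully DE-opaque are inseparable from those with $\Delta_h^{\rm weak}=\infty$. If all $h_j\ge0$, and in particular for the meter, one energy suffices.*

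Fully DE-opaque automata have $\Delta_h^{\rm weak}=\Delta_h^{\rm full}=0$. So approximate weak and full opacity are undecidable for every fixed choice of $\varepsilon<\varepsilon'$.

We associate with $\mathcal M$ two languages $Q\subseteq P$ of real words. We realise them by automata, and then compare them.

### 5.1 Two languages

A real sequence $\xi_1,\dots,\xi_m$ is *valid* if no $\xi_j$ is an integer and the pairs $(\lfloor\xi_j\rfloor,\ \xi_j-\lfloor\xi_j\rfloor)$ form a certificate. Valid sequences have at least eight entries, all greater than $1$. Those of a given length form an open set.

Validity is local. A sequence of length at least five is valid exactly when its first five entries lie in a set $O_{\rm first}$, every five consecutive entries lie in a set $O$, and its last five entries lie in a set $O_{\rm last}$. Here:

- $O$ checks that the entries are non-integers with labels as integer parts, that these labels follow each other as in (C1), and that (C3) and (C4) hold;
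- $O_{\rm first}$ checks the first label and (C2);
- $O_{\rm last}$ checks the last label.

These sets can be taken to be computable finite unions of open rational polyhedra. Their complements in $[1,\infty)^5$ are finite unions of closed rational polyhedra.

A *fault* is a non-empty closed rational polyhedron $F\subseteq[1,\infty)^r$ with $0\le r\le5$, possibly *anchored* on the left, on the right, or on both sides. A sequence *contains* it if $r$ consecutive entries form a point of $F$. These entries must begin the sequence if the fault is anchored on the left, and end it if it is anchored on the right.

Take the polyhedra of the three complements, with the corresponding anchors. Add $[1,\infty)^r$, anchored on both sides, for each $r<5$. This gives a finite list of faults such that

$$\text{a sequence over }[1,\infty)\text{ is invalid if and only if it contains a listed fault.}\tag{1}$$

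**Definition 5.** A *layout* is a tuple $(z;v_1,\dots,v_m)$ of non-negative reals, with $m\ge0$, satisfying the *budget constraint*
$$z+v_1+\dots+v_m\le1.$$
With $J=[0,z]^*$, the layout *generates* the words of
$$(2+z)^*\ J\ v_1^*\ J\ v_2^*\ J\cdots v_m^*\ J .$$
It is *faulty* if $z=0$ or if $(v_1/z,\dots,v_m/z)$ contains a listed fault. Let $P$ be the set of words generated by layouts, and $Q$ the set of words generated by faulty layouts.

We call the letters *levels*, the factor in $(2+z)^*$ the *header*, and the factor in $v_j^*$ the $j$-th *block*. All levels after the header are at most $1$.

**Lemma 3.** *One can compute an integer $D\ge1$ and update-free positive METAs $\mathcal A_1,\mathcal A_2$ with nine clocks, as follows.*

1. *$\mathcal A_1$ has one energy. Its private (resp. public) traces are the words $(Dw_k)_k$ with $w\in P$ (resp. $w\in Q$).*
2. *$\mathcal A_2$ has two energies. Its private (resp. public) traces are the words $\big(c_kDw_k,\ c_k'D(3-w_k)\big)_k$ with $w\in P$ (resp. $w\in Q$) and arbitrary $c_k,c'_k\in\{0,1\}$.*

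*Proof.* **A gadget.** Let $C\subseteq\mathbb R_{\ge0}^{1+r}$ be a cone spanned by rational vectors $g_1,\dots,g_q$, with $0\le q\le6$, each of coordinate sum $1$. Fix a choice of anchors. We generate the words of those layouts in which
$$(z,v_{s+1},\dots,v_{s+r})\in C$$
for some $s$ compatible with the anchors. Call these $r$ blocks *marked* and the other blocks *free*.

The gadget has pegs $p_1\le\dots\le p_q$, held after the first round. With $p_0=0$, they define
$$(z,v_{s+1},\dots,v_{s+r})=\sum_{j=1}^q(p_j-p_{j-1})\,g_j .$$
The coordinates of this vector sum to $p_q$. Every point of $C$ with coordinate sum at most $1$ arises in this way.

Two more pegs $b\le a$, with $p_q\le b$, give the value $a-b$ of the current free block. Their positions in the first round serve for the first non-empty free block. When a later non-empty free block starts, the upper peg is held and becomes the lower one. The other peg is released and must fire after it. In all other rounds both are held.

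The free blocks thus occupy consecutive subintervals of $[p_q,1]$. Their values can be exactly the non-negative numbers of sum at most $1-p_q$. This is the budget constraint. Empty free blocks may be dropped from a layout, so they need no interval.

The finite control follows the expression of Definition 5, producing one letter per round. It produces the marked blocks consecutively and respects the anchors. Let $D$ be a common denominator of the $g_j$. By Section 4.1, a round can consume $D$ times any of the following:

- $2+z$;
- a marked value;
- $a-b$;
- an arbitrary element of $[0,z]$.

All rates are integers in $[0,3D]$. There are at most $1+6+2$ clocks.

**Assembly.** For $P$, use the gadget with $r=0$, $C=[0,\infty)$ and no anchors.

For a fault $F=\{\xi:M\xi\le f\}$, consider the rational cone $\{(z,v):z\ge0,\ Mv\le zf\}$. It lies in $\mathbb R_{\ge0}^{1+r}$, and its points with $z>0$ are those with $v/z\in F$. By Carathéodory's theorem it is a finite union of cones with at most $1+r\le6$ rational generators. For $Q$, use one gadget for each of these cones, with the anchors of $F$. Add one with $r=0$, $C=\{0\}$ and no anchors, which covers $z=0$.

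Choose $D$ common to all gadgets, and let them share their clocks. At time $0$, $\mathcal A_1$ either enters a gadget for $Q$, or passes through a private location and enters the gadget for $P$.

To obtain $\mathcal A_2$, choose $c,c'\in\{0,1\}$ at the start of each round, and replace each rate $\varphi$ by $(c\varphi,\ c'(3D-\varphi))$. ∎

### 5.2 Comparing the two languages

**Lemma 4.** *If $\mathcal M$ does not halt, then $P=Q$.*

*Proof.* Let $w$ be generated by a layout. If $z=0$, the layout is faulty. Otherwise delete all values $v_j<z$. Their blocks are words of $J$, so the new layout still generates $w$. The remaining ratios $v_j/z$ lie in $[1,\infty)$. By Lemma 1 they form an invalid sequence, and by (1) it contains a fault. ∎

A *test* is a pair $(y,\uparrow)$ or $(y,\downarrow)$ with $y\in[0,3]$. Given $\eta>0$, a level *passes* $(y,\uparrow)$ if it is at least $y-\eta$. It passes $(y,\downarrow)$ if it is at most $y+\eta$. A word passes a sequence of tests if it has a subsequence whose letters pass them in order.

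**Lemma 5.** *If $\mathcal M$ halts, there are $\eta>0$ and a sequence of tests, with values $y_1,\dots,y_n$, such that $y_1^*\cdots y_n^*\subseteq P$ and no word of $Q$ passes the sequence.*

*Proof.* By Lemma 1 there is a valid sequence $\xi_1,\dots,\xi_m$. Put
$$z=\frac1{1+\sum_i\xi_i},\qquad v_i=z\,\xi_i>z .$$
This layout exhausts the budget: $z+\sum_iv_i=1$. Take the tests
$$(2+z,\downarrow),\ (2+z,\uparrow),\ (0,\downarrow),\ (v_1,\uparrow),\ (0,\downarrow),\ (v_2,\uparrow),\ \dots,\ (0,\downarrow),\ (v_m,\uparrow).$$
The inclusion in $P$ holds because $0\in[0,z]$.

Suppose that a word generated by a faulty layout $(z';v'_1,\dots,v'_{m'})$ passes these tests. We derive a contradiction for all $\eta$ below a bound depending only on $\xi$.

*The header fixes $z'$.* The letter passing the second test exceeds $1$, so it is in the header. So is the earlier letter passing the first test. Hence $|z'-z|\le\eta$, and $z'>0$. The letter passing the third test comes after the header.

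*Each $v_i$ needs its own block.* The letter passing $(v_i,\uparrow)$ is at least $v_i-\eta>z+\eta\ge z'$. It therefore belongs to a block, of index $j_i$ say. Between two such letters there is a letter at most $\eta$. Since blocks are constant factors, $j_1<\dots<j_m$.

*The budget excludes any other sizeable block.* The following numbers are non-negative:
$$z'-z+\eta,\qquad v'_{j_i}-v_i+\eta\quad(1\le i\le m),\qquad v'_j\quad(j\notin\{j_1,\dots,j_m\}).$$
Their sum is $z'+\sum_jv'_j-1+(m+1)\eta\le(m+1)\eta$. So $|v'_{j_i}-v_i|\le(m+1)\eta$ for all $i$. Every other value satisfies $v'_j\le(m+1)\eta<z'$, including the values of empty blocks.

The entries of $(v'_j/z')_j$ that are at least $1$ are therefore exactly the $\xi'_i=v'_{j_i}/z'$. An occurrence of a fault uses only entries that are at least $1$. It survives, with its anchors, when the other entries are deleted. So $\xi'$ contains a fault and is invalid by (1).

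But $\|\xi'-\xi\|=O(\eta)$, with a constant depending only on $\xi$, and the valid sequences of length $m$ form an open set. For small $\eta$ this is a contradiction. ∎

*Proof of Theorem 1.* Use $\mathcal A_2$ in general, and $\mathcal A_1$ when $h\ge0$. If $\mathcal M$ does not halt, both are fully DE-opaque by Lemmas 3 and 4.

Suppose that $\mathcal M$ halts, and fix $\varepsilon>0$. Take $\eta$ and the tests from Lemma 5. We build a private trace $u$ with one *stage* per test. Suppose $T$ rounds have been built and the next test has value $y$. Apply Lemma 2 with $C=3D$, obtaining $W$ and $G$, and append $W$ rounds of level $y$. In $\mathcal A_2$, choose $c_k=c_k'=1$ for $k\in G$, and $c_k=c'_k=0$ in the rest of the stage. In $\mathcal A_1$, the set $G$ is the whole stage.

Let $u'$ be a public trace of the same length, coming from $w'\in Q$. By Lemma 5, there is a stage in which no letter of $w'$ passes the test of that stage. Define a real sequence $e$ as follows.

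- If the test is $(y,\uparrow)$, then $w'_k<y-\eta$ throughout the stage. Let $e$ be the first coordinate of $u-u'$.
- If the test is $(y,\downarrow)$, then $w'_k>y+\eta$ throughout the stage. In $\mathcal A_2$, let $e$ be the second coordinate of $u-u'$. In $\mathcal A_1$, let $e=u'-u$.

In each case $|e_k|\le3D$ for all $k$, and $e_k\ge D\eta\ge\eta$ on $G$. In the rest of the stage, $u_k=0$ and so $e_k\le0$. Lemma 2 gives $\operatorname{dist}_h(u,u')>\varepsilon$.

Thus $\Delta_h^{\rm weak}\ge\varepsilon$ for every $\varepsilon$. A separating algorithm would decide whether $\mathcal M$ halts. ∎

**Remark 1.** For every sensor, stable or not, it is undecidable whether $\Delta_h^{\rm weak}=0$. Indeed, if $\mathcal M$ halts, some private trace of $\mathcal A_1$ is at positive meter distance from $\mathit{Pub}$. On words of its length, $\operatorname{dist}_h$ comes from a norm because $h_0\neq0$, and all such norms are equivalent. The gap between $\varepsilon$ and $\varepsilon'$ is therefore needed in Section 6.

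### 5.3 The existential variant

**Proposition 1.** *For update-free positive ETAs with six clocks, $\exists$-DE-opacity is undecidable. For the meter and every integer $K\ge2$, those with $\Delta_h^\exists\le1$ are inseparable from those with $\Delta_h^\exists\ge K$.*

*Proof.* Public runs consume $5$ per round, for any number of rounds.

A private run guesses labels satisfying (C1). It keeps the last five data in five pegs, reused cyclically. Each new datum is chosen during a round of consumption $5$. The run then checks every inequality of (C2)–(C4) whose last datum has just been chosen.

Write such an inequality as $f>0$, where $f$ is affine with integer coefficients whose absolute values sum to at most $5$. The profile for $5-f$ has rates in $[0,10]$.

For the first claim, the check is one round that switches from this profile to the constant rate $11$ at some instant with $0<t<1$. Its possible consumptions form the interval $(5-f,11)$, which contains $5$ exactly when $f>0$. By Lemma 1, the ETA is $\exists$-DE-opaque if and only if $\mathcal M$ halts.

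For the second claim, the check repeats the following $2K$ times: one round of consumption $6$, then any number of rounds with consumptions in $[5-f,11]$.

- If $f>0$, each excess of $1$ can be cancelled exactly. The difference with the public meter reading then stays in $[0,1]$.
- If $f\le0$, this difference grows by at least $2K$ during the check. Its absolute value is at least $K$ at the start or at the end of the check.

Lemma 1 concludes. ∎

## 6 Opacity problems for stable sensors

**Theorem 2.** *Let $h$ be an effective stable sensor. For each $\delta\in\{\exists,\text{weak},\text{full}\}$, approximate $\delta$-opacity is decidable for positive METAs given with an integer bound $B\ge1$ on their power. It is in EXPSPACE if $h$ is also finite-dimensional with rational values.*

Here the threshold is either infinite or at most $B\|h\|_1$. The algorithm therefore decides whether it is finite and, by bisection, computes it to any precision.

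Refining the time grid is a standard way to approximate distances between TAs [HMP05]. Rounding timestamps is not enough here, because one time unit may contain arbitrarily many edges, each adding an error. We round the rates instead.

Fix $N\ge1$. A *slot* is an interval $(j/N,(j+1)/N)$. Prolong each accepting run $\rho$ until time $\lceil\mathit{dur}(\rho)\rceil$ in a fictitious location with zero rates. For each slot, choose a location where $\rho$ spends positive time within that slot. Compute the trace as if the rate of that location applied to the whole slot, keeping all updates. We call the result an *estimate* of $\rho$. Its letters lie in the finite set $(\frac1N\mathbb N\cap[0,B+R])^d$.

**Lemma 6.** *Let $\kappa=(2H+d)R/N$. Every private trace is within $\kappa$, letter by letter, of an estimate of a private run, and conversely. These estimates form the language of a computable NFA of size exponential in $|\mathcal A|+\log N+\log B$. The same holds for public runs.*

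*Proof.* **From traces to estimates.** The continuous consumption in a slot is $1/N$ times a convex combination of the rates used there. Apply the Shapley–Folkman lemma to the $N$ slots of a time unit. Without changing the total, all but $d$ of these combinations become single rates. Replace each of the others by any rate used in its slot. The error is at most $dR/N$.

**From estimates to traces.** Take an estimate of $\rho$. Call a slot within $(k-1,k)$ *pinned* if, for some clock $x$, one of the following holds:

- it contains the last reset of $x$ in $(k-1,k)$;
- it meets $\tau+\mathbb Z$, where $\tau$ is the time of the last reset of $x$ in $[0,k-1]$, or $0$ if there is none.

Each time unit has at most $2H$ pinned slots. In every other slot, move the edges by an increasing homeomorphism of the slot, so that the chosen location occupies a fraction at least $1-1/N$ of it. Pinned slots and grid points stay fixed.

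We check that the result is a run. Invariants are convex, so it suffices to check constraints at the times of edges. Each constraint compares an integer with $\tau'-\tau$, where $\tau'$ is the time of an edge and $\tau\le\tau'$ is the time of the latest reset of some clock, or $0$. If $\tau=\tau'$, nothing changes. Otherwise let $k=\lceil\tau'\rceil$.

- If $\tau>k-1$, then $\tau'-\tau\in(0,1)$ both before and after the move.
- If $\tau\le k-1$, then $\tau$ is an integer or the last reset of that clock in its open unit interval. So $\tau$ is fixed. The time $\tau'$ is either fixed or moves within a slot disjoint from $\tau+\mathbb Z$.

All comparisons are preserved, and every edge stays in its time unit. Each letter of the new trace differs from the estimate by at most $2HR/N+R/N\le\kappa$.

**Regularity.** Add to $\mathcal A$:

- the fictitious location, and a bit recording visits to private locations;
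- a clock that triggers a marker at each positive multiple of $1/N$, after the other edges of that instant;
- a clock reset on every edge and marker, which tells whether the preceding delay was positive.

The region automaton lists the edges, positive delays and slot boundaries of the prolonged private runs. The required NFA follows it and selects one positive delay in each slot. It stores the slot index modulo $N$ and the part of the current letter accumulated so far. ∎

*Proof of Theorem 2.* Put $\eta=(\varepsilon'-\varepsilon)/5$. Compute a rational $g$, supported in $\{0,\dots,W\}$, with $B\|h-g\|_1\le\eta$. Choose $N$ with $2\kappa\|g\|_1\le\eta$.

Let $\widehat\Delta$ be the quantity of Definition 3 computed with $g$ in place of $h$, and estimates in place of traces. The first replacement changes finite distances by at most $\eta$. By Lemma 6, the second changes the threshold by at most $\eta$. So $\Delta_h^\delta\le\varepsilon$ implies $\widehat\Delta\le\varepsilon+2\eta$, while $\Delta_h^\delta\ge\varepsilon'$ implies $\widehat\Delta\ge\varepsilon+3\eta$.

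It remains to test whether $\widehat\Delta\le\varepsilon+2\eta$. Over the alphabet of estimates, $\operatorname{dist}_g$ takes finitely many values, so finite infima are attained. The words within $\varepsilon+2\eta$ of a public estimate form a regular language. An NFA guesses that estimate, remembers the last $W$ differences of letters, and checks each reading. The $\exists$ variant is then an intersection test and the weak variant an inclusion test. The full variant needs two inclusion tests.

If $h$ is finite-dimensional with rational values, take for $g$ a truncation with $W=O(\log(2+B/\eta))$. All NFAs then have exponential size. Inclusion and intersection of NFAs are decidable in polynomial space, which gives EXPSPACE. ∎

**Remark 2.** For discrete METAs, estimates are exactly traces, and DE-opacity can be decided without a bound $B$. The consumptions possible during one time unit, between two given states of the region automaton, form a computable semilinear set. This is the "Parikh by block" construction of [AB26]. These finitely many sets generate a finite Boolean algebra with computable atoms. Taking the atoms as letters, as usual for symbolic automata [DV21], reduces $\mathit{Priv}\subseteq\mathit{Pub}$ to inclusion of NFAs. Hence weak and full DE-opacity are decidable for discrete positive METAs, a case left open in [AB26, Table 2].

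## 7 Opacity with one or two clocks

### 7.1 Two clocks

If the tolerance is fixed before the automaton is built, two clocks and one energy suffice for every unstable finite-dimensional sensor.

**Theorem 3.** *Let $h$ be an unstable finite-dimensional sensor and $\varepsilon>0$. Among update-free positive ETAs with two clocks, those that are fully DE-opaque are inseparable from those with $\Delta_h^{\rm weak}\ge\varepsilon$.*

*Proof.* Let $g$ and $f=g*h$ have finite support, with $g_0\ne0$. Then $f_0\ne0$. Fix an integer $K$ with $K|f_0|>\varepsilon\|g\|_1+8\|f\|_1$.

**Construction.** We use the tick clock and one peg, of position $p$. A run goes through a sequence of labels satisfying (C1), spending a *stage* of one or more rounds on each. A round with label $\lambda$ chooses a bit $c$ and consumes
$$K(2\lambda+c)+c\,y$$
for some level $y\in[0,8]$. Call $2\lambda+c$ the *code* of the round. Consecutive labels differ, so the codes determine the stages. There are two gadgets.

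The *generator* releases the peg in the first round of each stage and holds it otherwise. Its level is always $4p$. It thus displays one datum $\alpha_j\in[0,1]$ in each stage $j$.

The *checker* holds the peg after the first round. It selects one inequality of (C2)–(C4) and restricts its levels as follows. In all other stages its levels are arbitrary in $[0,8]$.

| Selected inequality | Levels in stage $j$ | Levels in stage $j+4$ |
|---|---|---|
| $\alpha_j>\nu$ | in $[0,4\nu]$ | unrestricted |
| $\alpha_j<\nu$ | in $[4\nu,8]$ | unrestricted |
| $\alpha_{j+4}>\mu\alpha_j$ | equal to $4p$ | in $[0,4\mu p]$ |
| $\alpha_{j+4}<\mu\alpha_j$ | equal to $4p$ | in $[4\mu p,8]$ |

Since $\nu\in\{\frac14,\frac12\}$ and $\mu\in\{\frac12,1,2\}$, all rates are integers. Public runs use the checker, and private runs use either gadget.

**If $\mathcal M$ does not halt.** By Lemma 1, the data of every generator run violate some inequality. The checker selects it and reproduces the trace. So the ETA is fully DE-opaque.

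**If $\mathcal M$ halts.** Take a certificate with data $\alpha_j\in(0,1)$. Let $\eta>0$ be such that every inequality holds with slack at least $\eta$. Build a generator trace $u$ displaying this certificate. For each stage in turn, apply Lemma 2 with $C=8$ and $T$ the number of earlier rounds. Give the stage $W$ rounds, with $c=1$ exactly on $G$.

Suppose a public trace $u'$ satisfies $\operatorname{dist}_h(u,u')\le\varepsilon$, and let $e=u-u'$. Then $|(f*e)_k|\le\varepsilon\|g\|_1$ for all $k$. If the codes first differed in round $k$, we would have $|e_k|\ge K-8$ and $|e_i|\le8$ for $i<k$. This gives $|(f*e)_k|\ge K|f_0|-8\|f\|_1$, contradicting the choice of $K$.

So the two runs have the same stages, labels and bits. Hence $|e_k|\le8$, and $e_k=0$ whenever $c=0$. Apply Lemma 2 to $e$ and to $-e$. In every stage $j$, the checker must use some level above $4\alpha_j-\eta$ and some level below $4\alpha_j+\eta$.

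If it selected $\alpha_{j+4}>\mu\alpha_j$, then $|p-\alpha_j|<\eta/4$, and
$$\alpha_{j+4}-\eta/4<\mu p<\mu\alpha_j+\eta/2 .$$
This contradicts the slack. The reverse inequality is symmetric. If it selected $\alpha_j>\nu$, then $\alpha_j-\eta/4<\nu$, again a contradiction, and $\alpha_j<\nu$ is symmetric. So $\Delta_h^{\rm weak}\ge\varepsilon$. ∎

### 7.2 One clock

With one clock, the delays between successive resets can be changed independently. Rounding errors can then be made to cancel over an unbounded horizon.

**Theorem 4.** *For the meter and each $\delta\in\{\exists,\text{weak},\text{full}\}$, approximate $\delta$-opacity is decidable for update-free positive METAs with one clock and any number of energies.*

*Proof.* Put $m=2|L|$, $\beta=2mR/N$ and $\gamma=(2d+3)\beta$, where $N$ is large enough that $\gamma\le1$. We build a regular language whose words are within meter distance $2R\gamma$ of private traces, and conversely. Public traces are treated in the same way.

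**Pieces.** Cut a run at every instant where the clock is reset or has an integer value, and at its end. Delays are cut accordingly. Each resulting *piece* starts with an integer clock value. It is *full* if its length is $1$, and *short* otherwise. A short piece ends with a reset or ends the run.

A *retiming* replaces the positive delays by other positive delays, so that full pieces keep length $1$ and short pieces stay shorter than $1$. Every edge then sees the clock at the same integer, or in the same open unit interval, as before. So every retiming is a run.

Suppose there are $A$ full pieces and $F$ short ones. The durations of the retimings form $\{A\}$ if $F=0$, and $(A,A+F)$ otherwise. Call an integer $n$ *admissible* if $F=0$ and $n=A$, or if $A<n\le A+F$.

**Schedules.** An *outline* of a run gives, for each piece, its kind and the rate vectors of $m$ of its positive delays. These are listed in chronological order, with repetitions and omissions allowed. The outlines of private runs form an effectively regular language. To see this, add a clock that marks the integer values and one that detects positive delays, and take the region automaton.

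A *schedule* assigns non-negative durations to the entries of such an outline. They must sum to $1$ in a full piece and to at most $1$ in a short piece. A schedule has a total duration $\tau$ and an $R$-Lipschitz energy curve $E$, constant after $\tau$.

Let $\mathcal L_N$ consist of the words $(E(k)-E(k-1))_{1\le k\le n}$ such that:

- all durations of the schedule are multiples of $1/N$;
- $n$ is admissible;
- $n-1-\gamma\le\tau\le n+\gamma$.

This language is effectively regular. An NFA generates the schedule slot by slot, accumulating the current letter. It stores whether $F=0$. It also stores $\tau-A$ and $A+F-\tau$, which never decrease when a piece is added, capped at $3$. It stops producing letters early, or pads with zero rate, so that $n-\tau$ is a multiple of $1/N$ in $[-\gamma,1+\gamma]$. The stored values then determine admissibility.

**From traces to $\mathcal L_N$.** Take a private run $\rho$ and $n=\lceil\mathit{dur}(\rho)\rceil$, which is admissible. A piece has at most one integer time in its interior. On each side of that time, and for each location, gather the time spent in the location into one of its delays. This gives a schedule with the same duration as $\rho$. At each integer time up to the end, and at the end, it has a breakpoint with the same energy as $\rho$.

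Within one piece, round every partial sum $s$ of durations to $\lfloor Ns+\vartheta\rfloor/N$, for a common $\vartheta\in[0,1)$. This map is monotone and fixes $0$ and $1$, so the result is again a schedule. Each duration changes by less than $2/N$. The vector (time, energies), accumulated from the start of the piece to any of its breakpoints, therefore changes by at most $\beta$.

For uniformly random $\vartheta$, the rounded value of $s$ has mean $s$. So $0$ lies in the convex hull of the possible error vectors of the whole piece. By the Bárány–Grinberg theorem in dimension $d+1$, we can choose one $\vartheta$ per piece so that all accumulated errors at ends of pieces are at most $2(d+1)\beta$.

Every breakpoint then moves by at most $\gamma$, in time and in energy. The rounded schedule defines a word of $\mathcal L_N$. Its meter readings differ from those of $\rho$ by at most $(R+1)\gamma\le2R\gamma$.

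**From $\mathcal L_N$ to traces.** Take a schedule and an integer $n$ as in the definition of $\mathcal L_N$, and a private run with that outline. Give each of its positive delays the total duration scheduled for it, or $0$ if it is not listed. This delay vector lies in the closure of the convex set of retimings, and its energy curve is $E$.

If $F>0$, then $[n-1,n]\subseteq[A,A+F]$. Change the delays of short pieces by at most $\gamma$ in total, staying in that closure, to bring the duration into $[n-1,n]$. Then move slightly towards a retiming of duration $n-\frac12$. If $F=0$, move slightly towards any retiming.

In both cases we obtain a private run with a trace of length $n$, after changing the delays by at most $2\gamma$ in total. Changing one delay by $s$ moves the energy curve by at most $R|s|$ at every time. So the readings change by at most $2R\gamma$.

**Decision.** Replacing private and public traces by their regular approximations changes the threshold by at most $4R\gamma$. Choose $N$ with $8R\gamma<\varepsilon'-\varepsilon$, and test whether the new threshold is at most $\varepsilon+4R\gamma$.

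All finite distances are now multiples of $1/N$, so finite infima are attained. The words within a given meter distance of a regular language form a regular language. An NFA guesses the nearby word and stores the difference of the current readings, a bounded vector of $\frac1N\mathbb Z^d$. Intersection and inclusion tests conclude, as in Theorem 2. ∎

## 8 Conclusion

For positive METAs of bounded power, the stability of the sensor governs approximate weak and full opacity. An effective stable sensor allows the threshold to be computed to any precision. An unstable sensor prevents us even from telling a zero threshold from an infinite one. Table 1 summarises the results.

| Sensor | Positive METAs | Variants | Approximate opacity |
|---|---|---|---|
| Stable and effective | bounded power | all | decidable (Theorem 2) |
| Unstable | update-free, 2 energies, 9 clocks | weak, full | undecidable, even $0$ against $\infty$ (Theorem 1) |
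| Unstable and non-negative | update-free, 1 energy, 9 clocks | weak, full | undecidable, even $0$ against $\infty$ (Theorem 1) |
| Unstable and finite-dimensional | update-free, 1 energy, 2 clocks | weak, full | undecidable (Theorem 3) |
| Meter | update-free, 1 energy, 6 clocks | $\exists$ | undecidable (Proposition 1) |
| Meter | update-free, 1 clock | all | decidable (Theorem 4) |

**Table 1:** Decidability of approximate opacity.

Three questions remain open:

- Does one energy give undecidability for every unstable sensor?
- How many clocks are needed to make finiteness of the threshold undecidable?
- Does the dichotomy extend to the existential variant?
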